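\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\Persist}{$\tau$-\textsc{Persist}}

\title{A Short Analysis of Real-Time Throughput Maximization\\
with Benevolent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In real-time throughput maximization, weighted jobs with deadlines arrive
over time and compete for one machine. Borodin, He and Mottu showed that
their restarting algorithm \Persist{} is
$\frac{\tau-1}{\tau^2+\tau-1}$-competitive, and so $\frac15$-competitive at
$\tau=2$, for C-Benevolent weights, for D-Benevolent weights, and for jobs
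of equal length. We give a short self-contained proof for every $\tau>1$.
(D-Benevolent weights require a rule for ties; we prefer the shorter job.)
For a C-Benevolent weight function $f$, the idea is to credit the optimal
schedule with $f(x)$ for a job on which it has worked for time $x$. While
the algorithm runs a job, the credit grows by at most the weight of that
job. This replaces a majorization argument based on Karamata's inequality.
The same lemma also proves the ratio $\frac14$ that these authors later
obtained for C-Benevolent weights with a revoking algorithm.
\end{abstract}

\section{Introduction}

An instance of throughput maximization is a finite set of jobs. Job $J$ has
a release time $r(J)$, a length $p(J)>0$, a deadline $d(J)\ge r(J)+p(J)$ and
a weight $w(J)\ge0$. A single machine earns $w(J)$, at most once, by running
$J$ without interruption during some interval $[t,t+p(J))$ with
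$r(J)\le t\le d(J)-p(J)$. A real-time algorithm learns of $J$ at time $r(J)$.
With \emph{restarting}, an interrupted job may later be run again from its
beginning. With \emph{revoking}, it is lost. We write $\ALG$ for the weight
earned by the algorithm, and $\OPT$ for both a fixed optimal schedule
(without interruptions) and its weight. An algorithm is $\rho$-competitive
on a class of instances if $\ALG\ge\rho\cdot\OPT$ on each of them.

Suppose that $w(J)=f(p(J))$ for all jobs, where $f(0)=0$. The instance is
\emph{C-Benevolent} if $f$ is convex and strictly increasing on $[0,\infty)$.
It is \emph{D-Benevolent} if $f$ is positive and non-increasing on
$(0,\infty)$. Borodin, He and Mottu \cite[Sections 3 and 4]{BHM1} analyze a
restarting algorithm, \Persist, on both classes and on equal-length jobs
with arbitrary weights. We reprove their theorem, and also a later
strengthening of its C-Benevolent part. The algorithms and the ratios are
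theirs; our contribution is the analysis.

\begin{itemize}
\item For every $\tau>1$, \Persist{} is
$\frac{\tau-1}{\tau^2+\tau-1}$-competitive on C-Benevolent instances
(Theorem~\ref{thm:C}). The proof in \cite{BHM1} sorts and pads two lists of
lengths, compares all their prefix sums, and applies Karamata's inequality.
We use one telescoping sum (Lemma~\ref{lem:credit}), which needs only that
the increments of a convex function are non-decreasing.

\item The same ratio holds on D-Benevolent and on equal-length instances, by
a single argument (Theorem~\ref{thm:D}). We break ties between heaviest jobs
in favor of a shortest one. Ties are left unspecified in \cite{BHM1}, and the
D-Benevolent statement is false if they are broken arbitrarily.

\item Lemma~\ref{lem:credit} also gives the guarantee of the revoking
algorithm from the revised paper \cite{BHM2} on C-Benevolent instances, which
is $\frac14$ at $\tau=2$ (Theorem~\ref{thm:revoke}). The first two results
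do not depend on this one.
\end{itemize}

We do not treat the results of \cite{BHM1} on advance notice or on
unweighted jobs with revoking.

\section{Related Work}

{\bf Interval Selection}

When $d(J)=r(J)+p(J)$ for every job, Woeginger \cite{Woe} obtained the ratio
$\frac14$ for both benevolent classes, which he introduced, and for equal
lengths. He showed that it is optimal for C-Benevolent weights. The doubling
rule, and the practice of charging a chain of interrupted jobs to its
completed job, come from his paper.

The closest precedent for Lemma~\ref{lem:credit} is in Fung, Poon and Zheng
\cite[Theorem 3.3]{FPZ}. In analyzing a randomized algorithm, they also bound
the optimal weight by the total weight of a sequence of overlapping online
intervals. Their induction merges and resizes optimal intervals, using the
same convexity inequality that we use. Our potential function makes it
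unnecessary to modify the optimal schedule.

{\bf Throughput Maximization}

For equal lengths with restarting, the ratio $\frac15$ already follows from
work on broadcast scheduling \cite{CLTW}, and was improved to $1/4.56$ in
\cite{Zheng}. The December 2026 revision \cite{BHM2} of \cite{BHM1} keeps the
ratio $\frac15$ for D-Benevolent weights. It raises the ratio to $\frac14$
for equal lengths and for C-Benevolent weights, using revoking only, and in
the latter case it again invokes Karamata's inequality. It credits Fung with
the case of proportional weights, and Dagli with an alternative
$\frac14$-competitive algorithm.

Zhou and Li \cite[Theorem 7]{ZL} obtain $\frac14$ for D-Benevolent weights
when latest start times are ordered like release times. They split each
chain into groups in which the projected finishing time never increases, and
charge at most one optimal job to each group. A similar step occurs in
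\cite[Theorem 3.4]{FPZ}. Section~\ref{sec:D} rests on the same idea, although
it does not need the groups, and we claim no new idea there. The tie rule and
the condition ``shorter jobs are no lighter'' also appear in \cite{ZL}.

\section{C-Benevolent Throughput with Restarting}\label{sec:C}

A job $J$ is \emph{pending} at time $t$ if it has been released, the
algorithm has not completed it, and $t+p(J)\le d(J)$. For a fixed $\tau>1$,
\Persist{} reacts to two kinds of events.

\begin{description}
\item[Release of $J$ at time $t$.] If the machine is idle, start $J$. If it
is running a job $K$ that is due to finish at time $e$, interrupt $K$ and
start $J$ exactly when
\[
\text{(H)}\quad w(J)>\tau\,w(K)
\qquad\text{or}\qquad
\text{(E)}\quad t+p(J)<e\ \text{ and }\ w(J)\ge w(K).
\]
\item[Completion.] Start a heaviest pending job, if there is one, breaking
ties in favor of a shortest.
\end{description}

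Simultaneous events are handled one at a time: first a completion, then the
releases in any order. The state at time $t$ is the state after all events
at $t$.

\begin{observation}\label{obs:weight}
If a job $J$ is pending, then the machine is running some job $K$, and
$w(J)\le\tau\,w(K)$.
\end{observation}

\begin{proof}
No job becomes pending between events, so we check that each event preserves
the claim. A job started on an idle machine or after a completion is a
heaviest pending job. A released job that is declined fails (H). A released
job that interrupts $K$ is at least as heavy as $K$.
\end{proof}

A \emph{run} is one attempt by the algorithm to process a job. A
\emph{chain} is a maximal sequence of runs, of jobs $K_1,\dots,K_m$, each of
which is interrupted by the next, except for $K_m$, which is completed. The
run of $K_i$ occupies a possibly empty interval $[s_i,s_{i+1})$ of length at
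most $p(K_i)$. Weights never decrease along a chain.

Call a job of $\OPT$ \emph{exposed} if it is pending at the time when $\OPT$
starts it. The other jobs of $\OPT$ have been completed by the algorithm, so
they weigh at most $\ALG$ in total. By Observation~\ref{obs:weight}, $\OPT$
starts each exposed job during some chain. For a given chain, let $M$ be the
set of exposed jobs that $\OPT$ starts in $[s_1,s_{m+1})$. It suffices to
prove that the total weight of $M$ satisfies
\begin{equation}\label{eq:goal}
w(M)\le\frac{\tau^2}{\tau-1}\,w(K_m),
\end{equation}
since summing over the chains then gives
$\OPT\le\bigl(1+\frac{\tau^2}{\tau-1}\bigr)\ALG
=\frac{\tau^2+\tau-1}{\tau-1}\,\ALG$.

So far the weights have been arbitrary. A C-Benevolent function $f$, being
convex, satisfies
\begin{equation}\label{eq:convex}
f(a+\delta)-f(a)\le f(b+\delta)-f(b)\qquad(0\le a\le b,\ \delta\ge0).
\end{equation}
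The case $a=0$ says that $f$ is superadditive.

\begin{lemma}[Partial credit]\label{lem:credit}
In a C-Benevolent instance, let $K_1,\dots,K_m$ be jobs and let
$s_1\le\dots\le s_{m+1}$ be times with $s_{i+1}-s_i\le p(K_i)$. Let $M$ be a
set of jobs that $\OPT$ starts at or after $s_1$. Suppose that, for each
$i\le m$, every job of $M$ that $\OPT$ starts before $s_i$ weighs at most
$w(K_i)$. Then the jobs of $M$ that $\OPT$ finishes by $s_{m+1}$ have total
weight at most $\sum_{i=1}^m w(K_i)$.
\end{lemma}

\begin{proof}
Let $x_J(t)$ be the time that $\OPT$ has spent on $J$ by time $t$, and put
\[
\Phi(t)=\sum_{J\in M}f\bigl(x_J(t)\bigr).
\]
Then $\Phi(s_1)=0$, and a finished job contributes its weight. It is
therefore enough to show that $\Phi(s_{i+1})-\Phi(s_i)\le f(p)$, where
$p=p(K_i)$.

At most one job $J\in M$ is partly done at time $s_i$. Write $x_J(s_i)=u$
and $x_J(s_{i+1})=u+\delta$, with $u=\delta=0$ if there is no such job.
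Since $J$ is no heavier than $K_i$, it is no longer, so $u+\delta\le p$.
All other jobs that advance during $[s_i,s_{i+1})$ begin from zero and share
at most $p-\delta$ time, so together they add at most $f(p-\delta)$. By
\eqref{eq:convex} with $a=u$ and $b=p-\delta$,
\[
\Phi(s_{i+1})-\Phi(s_i)\le f(u+\delta)-f(u)+f(p-\delta)\le f(p).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:C}
For every $\tau>1$, \Persist{} is $\frac{\tau-1}{\tau^2+\tau-1}$-competitive
on C-Benevolent instances. For $\tau=2$ the ratio is $\frac15$.
\end{theorem}

\begin{proof}
Rule (E) never applies, because it requires a job that is strictly shorter
than the running job and at least as heavy. So $w(K_{i+1})>\tau\,w(K_i)$
along a chain. By Observation~\ref{obs:weight}, a job of $M$ that starts
during the run of $K_\ell$ weighs at most $\tau\,w(K_\ell)$, which is less
than $w(K_i)$ for all $i>\ell$. Thus Lemma~\ref{lem:credit} applies. At most
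one job of $M$ is unfinished at $s_{m+1}$, and it weighs at most
$\tau\,w(K_m)$. Hence
\[
w(M)\le\sum_{i=1}^m w(K_i)+\tau\,w(K_m)
\le\Bigl(\frac{\tau}{\tau-1}+\tau\Bigr)w(K_m)
=\frac{\tau^2}{\tau-1}\,w(K_m),
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{remark}
In interval selection every job of $\OPT$ is exposed, so \eqref{eq:goal}
with $\tau=2$ gives Woeginger's ratio $\frac14$.
\end{remark}

\section{D-Benevolent Throughput with Restarting}\label{sec:D}

We say that \emph{shorter jobs are no lighter} if $p(J)<p(J')$ implies
$w(J)\ge w(J')$. This holds for D-Benevolent instances, and it holds
vacuously when all lengths are equal.

\begin{observation}\label{obs:time}
Suppose that shorter jobs are no lighter. If $J$ is pending at time $t$,
then the running job is due to finish at a time $e\le t+p(J)$.
\end{observation}

\begin{proof}
Again only events need checking. A job started on an idle machine, after a
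completion, or by (H) is a heaviest pending job and a shortest among those.
(For (H) it is the unique heaviest, by Observation~\ref{obs:weight}.) It is
therefore a shortest pending job, and the claim holds. Rule (E) starts the
released job and decreases $e$. Finally, a released job $J$ with $t+p(J)<e$
is shorter than the running job, so it satisfies (E) and is not declined.
\end{proof}

\begin{theorem}\label{thm:D}
For every $\tau>1$, \Persist{} with the tie rule of Section~\ref{sec:C} is
$\frac{\tau-1}{\tau^2+\tau-1}$-competitive whenever shorter jobs are no
lighter. In particular, this holds on D-Benevolent instances and on
equal-length instances with arbitrary weights.
\end{theorem}

\begin{proof}
Let $\OPT$ start the jobs of $M$ at times $t_1<\dots<t_q$, and let $v_j$ be
the weight of the job that the algorithm is running at $t_j$. For $j<q$,
Observation~\ref{obs:time} shows that this job is due to finish by
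$t_{j+1}$. The job running at $t_{j+1}$ belongs to the same chain and is due
to finish after $t_{j+1}$. Only (H) can postpone the finishing time, so (H)
was applied in between, and $v_{j+1}>\tau v_j$. As $v_j\le w(K_m)$ for all
$j$, Observation~\ref{obs:weight} gives
\[
w(M)\le\tau\sum_{j=1}^q v_j\le\frac{\tau^2}{\tau-1}\,w(K_m),
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{remark}
The tie rule imposes nothing on C-Benevolent or equal-length instances, but
it cannot be dropped for D-Benevolent ones. With unit weights, release a job
of length $1$ at time $0$. At time $\frac12$, release one job of length
$N\ge2$ and $N$ jobs of length $1$. Give all jobs the deadline $N+1$. If the
algorithm picks the long job at time $1$, then $\ALG=2$ while $\OPT=N+1$.
\end{remark}

\section{C-Benevolent Throughput with Revoking}\label{sec:revoke}

We now apply Lemma~\ref{lem:credit} to Algorithm~2 of \cite{BHM2}. The
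\emph{latest start} of $J$ is $d(J)-p(J)$. A job is \emph{waiting} at time
$t$ if $t$ lies between its release and its latest start, inclusive, and the
algorithm did not start it before $t$. At each time the algorithm first
records any completion and all releases. If the machine is free, it starts a
heaviest waiting job, if there is one. If it is running $K$, and a heaviest
waiting job $J$ is at its latest start and has $w(J)>\tau\,w(K)$, it revokes
$K$ and starts $J$. Runs and chains are defined as before.

\begin{theorem}[{\cite[Theorem 7]{BHM2}}]\label{thm:revoke}
Let $\tau>1$ and $c=\max\{2,\frac{\tau}{\tau-1}\}$. This algorithm is
$\frac1{\tau+c}$-competitive on C-Benevolent instances. For $\tau=2$ the
ratio is $\frac14$.
\end{theorem}

\begin{proof}
Consider a run of a job $K$, and let $H$ be a heaviest job that is waiting
at some time during this run. If $w(H)>\tau\,w(K)$, then the latest start of
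$H$ cannot precede the end of the run, since $H$ would revoke $K$ at that
moment. So $H$ is still waiting when the run ends. Thus:
\begin{quote}
$(*)$ A job waiting during the run of $K$ weighs at most $\tau\,w(K)$, or at
most the weight of a job started at the moment this run ends.
\end{quote}

Divide the runs into maximal \emph{blocks} $K_1,\dots,K_m$ in which each run
begins when the preceding one ends and $w(K_{i+1})>\tau\,w(K_i)$. A revoked
job never ends a block, so $K_m$ is completed. By $(*)$, a job waiting during
the run of $K_i$ weighs at most $w(K_{i+1})$ if $i<m$. If $i=m$, it weighs at
most $\tau\,w(K_m)$, since otherwise the block would continue.

Now call a job of $\OPT$ exposed if it is waiting when $\OPT$ starts it. The
algorithm is busy at that time. Lemma~\ref{lem:credit} applies to the exposed
jobs that start during a block, and at most one of them is unfinished at the
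end of the block. They therefore weigh at most
$\sum_i w(K_i)+\tau\,w(K_m)$. In total the exposed jobs weigh at most
$S+\tau\cdot\ALG$, where $S$ is the weight of all jobs that the algorithm
starts.

Any other job of $\OPT$ was started by the algorithm before its latest
start, so it is the first job of a chain. Let $F$ be the total weight of
these first jobs. In a chain with weights $w_1,\dots,w_h$, induction on $j$
gives
\[
w_1+(w_1+\dots+w_j)\le c\,w_j,
\]
because $2\le c$ and $c/\tau+1\le c$. Taking $j=h$ and summing over the
chains gives $F+S\le c\cdot\ALG$. Hence
$\OPT\le F+S+\tau\cdot\ALG\le(\tau+c)\,\ALG$.
\end{proof}

\section{Conclusion}

Giving the optimal schedule credit for unfinished work lets us compare it
with the algorithm one run at a time. For C-Benevolent weights each
comparison is a single application of convexity, and the same comparison
serves for both restarting and revoking. Can it also shorten the analysis of
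algorithms for several machines? For D-Benevolent weights with restarting,
the best deterministic ratio over the whole class lies between $\frac15$ and
the bound $\frac14$ of Zhou and Li \cite{ZL}. Our argument does not narrow
this gap.

\begin{thebibliography}{9}

\bibitem{BHM1}
A.~Borodin, C.~He and N.~Mottu.
Revisiting real-time interval and throughput maximization.
arXiv:2607.16163, version of July 2026.

\bibitem{BHM2}
A.~Borodin, C.~He and N.~Mottu.
Revisiting real-time interval and throughput maximization.
arXiv:2607.16163, revised version dated December 8, 2026.

\bibitem{CLTW}
W.-T.~Chan, T.-W.~Lam, H.-F.~Ting and P.~W.~H.~Wong.
New results on on-demand broadcasting with deadline via job scheduling with
cancellation.
In \emph{COCOON 2004}, LNCS 3106, pages 210--218.

\bibitem{FPZ}
S.~P.~Y.~Fung, C.~K.~Poon and F.~Zheng.
Improved randomized online scheduling of intervals and jobs.
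\emph{Theory of Computing Systems}, 55(1):202--228, 2014.
Theorem numbers refer to arXiv:1204.2933.

\bibitem{Woe}
G.~J.~Woeginger.
On-line scheduling of jobs with fixed start and end times.
\emph{Theoretical Computer Science}, 130(1):5--16, 1994.

\bibitem{Zheng}
F.~Zheng, S.~P.~Y.~Fung, W.-T.~Chan, F.~Y.~L.~Chin, C.~K.~Poon and
P.~W.~H.~Wong.
Improved on-line broadcast scheduling with deadlines.
In \emph{COCOON 2006}, LNCS 4112.

\bibitem{ZL}
Z.~Zhou and X.~Li.
Online throughput with equal slack: processing times and weights.
arXiv:2612.23689, 2026.

\end{thebibliography}
\end{document}
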